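# Honest Uncertainty Quantification by Functional Horseshoe Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Functional horseshoe smoothing estimates the trend of $T$ curves by placing a group horseshoe prior on the differences of their $L$ basis coefficients. Its credible sets behave well in simulations but have lacked a frequentist guarantee. We give one for first-order differences and find the number of basis functions that it requires. If $L/(\log T)^3\to\infty$, the radius of the ordinary credible ball is asymptotically between $1$ and $\sqrt2$ times the realized error of the posterior mean. Any inflation factor above one therefore gives coverage tending to one. The squared radius has the order of the oracle risk over all segmentations, with no logarithmic loss. These statements hold uniformly over monotone trends of polynomially bounded size, with no self-similarity or minimum jump condition, and extend to trends with turning points and abrupt changes. The threshold is sharp: if $L=o((\log T)^3)$, there is a monotone trend at which coverage tends to zero under every constant inflation.

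## 1 Introduction

When curves are recorded in time order, their mean may drift in one period and jump in another. An estimate of such a trend should adapt to both kinds of change, and it should come with a reliable measure of its own error.

Shrinkage priors on differences address both needs. They were developed for scalar series by Faulkner and Minin (2018) and Kowal et al. (2019), and recently for graphs by Mascaretti and Kowal (2026). Wakayama and Sugasawa (2024) introduced functional horseshoe smoothing (FHS), in which all basis coefficients of a difference share one local scale. Valid uncertainty quantification was their stated aim. Their evidence for it is numerical, while their theory describes the shrinkage behavior of the prior. For scalar piecewise constant signals, Song and Cheng (2020) and Banerjee (2022) obtained contraction rates with a logarithmic factor and a deterministic global scale. A contraction rate does not imply coverage.

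Bayesian smoothers can fail to cover (Cox, 1993), despite the favorable average behavior noted by Wahba (1983) and Nychka (1988). Guarantees for adaptive priors typically inflate the radius by a sufficiently large factor. They also exclude signals with too much energy below the detection limit, through self-similarity, polished tail or excessive bias conditions (Szabó et al., 2015; Sniekers and van der Vaart, 2015; Ročková and Rousseau, 2024). The same is true for the horseshoe in the normal means model (van der Pas et al., 2017). For monotone scalar signals, Bellec (2021) constructed honest balls that adapt up to logarithms, using an estimator that imposes the shape constraint.

In this work, we show that the unmodified FHS posterior quantifies its error correctly, and that it does so because the data are functional. Each local scale is informed by $L$ coordinates. Once $L\gg(\log T)^3$, posterior draws of the scales nearly satisfy the optimality conditions of the marginal likelihood. An exact identity turns these conditions into a bound on the bias by the posterior variance, for any trend that does not reverse direction. Below the threshold, and in particular for scalar horseshoe smoothing, coverage fails even for monotone trends.

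Section 2 describes the model and the trends considered. Section 3 states the results, and Section 4 discusses their scope. The proofs are in the appendices.

## 2 Functional Horseshoe Smoothing

### 2.1 Settings and models

Suppose that $T\ge2$ curves are observed at $n$ common points, with independent $y_t\sim N(\Phi b_t,\sigma^2I_n)$. The basis matrix $\Phi$ is $n\times L$ of rank $L$, and $\sigma$ is known. First-order FHS puts a flat prior on $b_1$ and sets, independently over $a=1,\dots,T-1$,
$$
b_{a+1}-b_a\mid\lambda_a,\tau\sim N\big(0,\sigma^2\tau^2\lambda_a^2(\Phi^\top\Phi)^{-1}\big),\qquad \lambda_a\sim C^+(0,1),\qquad\tau\sim C^+(0,1).
$$
We call $a$ the *edge* between times $a$ and $a+1$.

Put $X_t=\sigma^{-1}(\Phi^\top\Phi)^{-1/2}\Phi^\top y_t$ and $\theta_t=\sigma^{-1}(\Phi^\top\Phi)^{1/2}b_t$. Then
$$
X_t=\theta_t+\varepsilon_t,\qquad\varepsilon_t\sim N(0,I_L).
$$
The posterior depends on the data only through $X$. If the mean curves are outside the span of the basis, all results apply to their least squares projections.

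On $\mathbb R^L$ we use $\langle x,x'\rangle=x^\top x'/L$ and $|x|^2=\langle x,x\rangle$. For sequences, $\langle f,f'\rangle=\sum_t\langle f_t,f'_t\rangle$ and $\|f\|^2=\langle f,f\rangle$. The Euclidean norm is $\|\cdot\|_2$, and matrices act on the time index. The mean squared error over the $nT$ observation points is $\sigma^2L/(nT)$ times the squared error in $\|\cdot\|$.

Let $(D\theta)_a=\theta_{a+1}-\theta_a$, $\gamma_a=\tau^2\lambda_a^2$, $\Gamma=\mathrm{diag}(\gamma)$ and
$$
G=(DD^\top+\Gamma)^{-1},\qquad S=I_T-D^\top GD .
$$
We reserve $\theta$ for the true trend and write $\vartheta$ for a posterior draw. Then $\vartheta\mid\gamma,X\sim N(SX,S\otimes I_L)$. The marginal likelihood of $\gamma$ is proportional to $e^{-L\ell(\gamma)/2}$, where
$$
\ell(\gamma)=\log\det(DD^\top+\Gamma)+\langle DX,GDX\rangle .
$$

### 2.2 Credible balls and the oracle risk

Let ${\rm E}_p$ denote posterior expectation and $\hat\theta={\rm E}_p\vartheta$. The credible radius $r_\alpha$ is the posterior $(1-\alpha)$-quantile of $\|\vartheta-\hat\theta\|$. The posterior variance of the $t$th curve is $V_t={\rm E}_p|\vartheta_t-\hat\theta_t|^2$.

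Our benchmark is
$$
\mathcal R(\theta)=\min_P\big\{\|\theta-P\theta\|^2+\mathrm{tr}\,P\big\},
$$
where $P$ averages over the blocks of a partition of $\{1,\dots,T\}$ into intervals. This is the risk of segment averaging when an oracle chooses the segmentation.

### 2.3 Progressive trends and turns

We call $\theta$ *progressive* on an interval if
$$
\langle\theta_t-\theta_s,\theta_{t'}-\theta_t\rangle\ge0\quad\text{for all }s<t<t'\text{ in that interval.}
$$
This holds if the trend is monotone in time at each observation point, in a direction that may depend on the point. It also holds for a single change of any size at any time, and for any number of changes with nonnegative inner products.

Put
$$
N=TL\big(1+\max_{s,t}|\theta_t-\theta_s|\big),\qquad\Lambda=\log N .
$$
Given $\rho>0$, an edge is *abrupt* if $|\theta_{a+1}-\theta_a|\ge\sqrt\Lambda/\rho$. The number of *turns* $K_\rho(\theta)$ is the least number of non-abrupt edges cut by a partition into intervals on which $\theta$ is progressive. It is defined for every trend, and reversals at abrupt changes are not counted.

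## 3 Theoretical properties of the credible ball

Below, $c$ and $C$ are positive absolute constants that may change between occurrences. The first result applies to an arbitrary trend.

**Theorem 1.** *Let $(\Lambda^3/L)^{1/4}\le\rho\le c$. Put $K=K_\rho(\theta)$, $\mathcal R=\mathcal R(\theta)$ and $\Delta=\sqrt\rho\,(\mathcal R+K\Lambda^2)$. With $P_\theta$-probability at least $1-C\sqrt\rho/\min(\alpha,1-\alpha)$,*

$$
\begin{aligned}
&(i)\quad&&\|\hat\theta-\theta\|^2\le r_\alpha^2+CK\Lambda^2+\Delta,\\
&(ii)&&r_\alpha^2\le2\|\hat\theta-\theta\|^2+\Delta,\\
&(iii)&&r_\alpha^2\le C\mathcal R+\Delta\quad\text{and}\quad\mathcal R\le6\|\hat\theta-\theta\|^2+\Delta .
\end{aligned}
$$

Part $(i)$ gives coverage, $(ii)$ limits the conservatism of the ball, and $(iii)$ determines its size. The following is an immediate consequence.

**Corollary 1.** *Consider any sequence of problems with $(\Lambda^3/L)^{1/4}\le\rho\to0$ and $K\Lambda^2/\mathcal R\to0$. For fixed $\alpha\in(0,1)$ and $\epsilon>0$, with probability tending to one,*
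$$
1-\epsilon\le\frac{r_\alpha}{\|\hat\theta-\theta\|}\le\sqrt2+\epsilon,\qquad c\,\mathcal R\le r_\alpha^2\le C\,\mathcal R .
$$
*In particular, fix $A$ and let $\Theta$ be the set of progressive trends with $\max|\theta_t-\theta_s|\le(TL)^A$. If $L/(\log T)^3\to\infty$, then*
$$
\inf_{\theta\in\Theta}P_\theta\big(\|\hat\theta-\theta\|\le(1+\epsilon)r_\alpha\big)\to1 .
$$

The corollary covers the following trends.

- *Progressive trends.* With $s$ jumps of any sizes, the mean squared error and the corresponding squared radius are $O\{\sigma^2L(s+1)/(nT)\}$, as if the change points were known. If the total variation in the root mean square norm is at most $M$, they are $O\{(M\sigma^2L/(nT))^{2/3}+\sigma^2L/(nT)\}$.
- *Progressive pieces separated by abrupt changes.* The number and directions of the changes are arbitrary, and $K=0$.
- *Smooth trends.* Let $\theta_t=AF(t/T)$, where $A\ge1$, $F'$ is uniformly Lipschitz and $|F'|$ is bounded away from zero. Then $K=O(1)$ and $\mathcal R\gtrsim T^{1/3}$, so the condition on turns holds when $\Lambda^6=o(T)$.

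The inflation factor cannot be taken below one. At a constant trend, the proof shows that $r_\alpha$ and $\|\hat\theta-\theta\|$ both tend to $1$. Some restriction on the trend is also unavoidable when $L=o(T)$, since a ball that is honest over all of $\mathbb R^{TL}$ needs a squared radius of order at least $\sqrt{T/L}$ in our norm (Li, 1989; Baraud, 2004).

A locally adaptive method should also place its uncertainty at the times where it makes errors.

**Theorem 2.** *If $\theta$ is progressive on $\{1,\dots,T\}$ and $\rho=(\Lambda^3/L)^{1/4}\le c$, then*
$$
{\rm E}_\theta\sum_{t=1}^T\big(|\hat\theta_t-\theta_t|^2-V_t\big)_+\le C\rho\,\mathcal R(\theta).
$$

Let $\rho\to0$, and note that $\sum_tV_t\ge r_{1/2}^2/2$. The curves whose squared error exceeds $(1+\epsilon)V_t$ then carry a vanishing share of both the total error and the total posterior variance.

Finally, the requirement on $L$ is sharp.

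**Theorem 3.** *Let $T\to\infty$ and $1\le L=o((\log T)^3)$. There are trends $\theta_t=f_tv$, with $|v|=1$ and $1\ge f_1\ge\dots\ge f_T\ge0$, such that for all $\alpha\in(0,1)$ and $M<\infty$,*
$$
P_\theta\big(\|\hat\theta-\theta\|\le Mr_\alpha\big)\to0 .
$$

The exponent three has a simple source. Activating a local scale costs about $\log T$ in log prior mass, so a feature with squared norm below $\sqrt{\log T/L}$ can go unnoticed. A monotone trend can contain about $\log T$ such features, one at each dyadic distance from the boundary. Their total, $\sqrt{(\log T)^3/L}$, competes with a squared radius of order one.

## 4 Discussion

Sharing a local scale among basis coefficients is what makes the FHS credible ball reliable. With $L\gg(\log T)^3$, the ball is honest and has oracle size over a class that includes undetectably small changes, although the prior imposes no shape constraint. With $L\ll(\log T)^3$, no constant inflation repairs it.

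The results have several limits. They concern first-order differences, a common grid and known $\sigma$. The proof uses the entrywise positivity of $G$, which is lost at higher orders. The number $L$ is deterministic, so selection by posterior predictive loss is not covered. Theorem 2 concerns whole curves and does not give nominal coverage at a single point of a curve. We have not treated $L\asymp(\log T)^3$, computed the constant $C$, or proved that the factor $\sqrt2$ is attained.

# Appendices

## Appendix 1: Detailed forms of the conditional posterior distribution

In this appendix $\gamma\in[0,\infty)^{T-1}$ is fixed. Let $\phi,\psi\ge0$ solve $x_{a-1}+x_{a+1}=(2+\gamma_a)x_a$ on $\{0,\dots,T\}$ with $\phi_0=\psi_T=0$. Normalize them so that the constant Wronskian $\phi_t\psi_{t-1}-\phi_{t-1}\psi_t$ equals one.

Put $p_t=\phi_t-\phi_{t-1}$ and $q_t=\psi_{t-1}-\psi_t$. Both are positive, $p$ is nondecreasing and $q$ is nonincreasing. The normalization gives $\phi_tq_t\le1$ and $\psi_{t-1}p_t\le1$. The classical formula for the inverse of a tridiagonal matrix (Gantmacher and Krein, 2002) yields
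$$
G_{ab}=\phi_{a\wedge b}\psi_{a\vee b},\qquad S_{st}=p_{s\wedge t}q_{s\vee t},\qquad
(GD)_{at}=\begin{cases}-\psi_ap_t,&t\le a,\\ \phi_aq_t,&t>a.\end{cases}\tag{1}
$$
Thus $S$ is symmetric and stochastic. Also $G_{aa}\le a(T-a)/T$, with equality at $\gamma=0$.

Define
$$
R_{ab}=\frac{G_{ab}}{\sqrt{G_{aa}G_{bb}}},\quad Q_{ab}=R_{ab}^2,\quad d_a=\gamma_aG_{aa},\quad\bar d=\sum_ad_a,\quad h=Qd,
$$
$$
\delta=D\theta,\quad u=G\delta,\quad z_a=u_a/\sqrt{G_{aa}},\quad\beta=\theta-S\theta=D^\top u .
$$
Write $\mathcal D(v)=\langle v,G^{-1}v\rangle$ for scalar or vector sequences, and put $\mathcal E=\mathcal D(u)$ and $H=1+\bar d+\mathcal E$. The eigenvalues of $S$ are $1$ and those of $\Gamma G$. Hence
$$
\mathrm{tr}\,S=1+\bar d,\quad \mathrm{tr}\,S^2=1+\sum_ad_ah_a,\quad
\mathcal E=\|\beta\|^2+\sum_ad_a|z_a|^2=\tfrac12\sum_{s,t}S_{st}|\theta_s-\theta_t|^2.\tag{2}
$$
Moreover, $DS\theta=\Gamma u$, and row $a$ of $GD$ has squared Euclidean norm $G_{aa}(1-h_a)$. In particular, $d_a\le h_a\le1$.

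Finally, put $\chi_a=\phi_a/\psi_a$, so that $Q_{ab}=\chi_{a\wedge b}/\chi_{a\vee b}$. Set $e_1=e_T=1$ and
$$
e_t=\frac{\chi_t-\chi_{t-1}}{\chi_t+\chi_{t-1}}\ \ (1<t<T),\qquad\omega_a=\frac{e_a+e_{a+1}}2,\qquad\Xi=\sum_a\omega_a .
$$

**Lemma 1.** *We have $Q\omega=\mathbf 1$. For nonzero $x\ge0$, the weights $\nu_a=x_a/(Qx)_a$ satisfy*
$$
\sum_a\nu_a\le\Xi,\qquad\sum_a\nu_a|v_a|^2/G_{aa}\le2\mathcal D(v)\quad\text{for all }v.
$$
*If a seminorm satisfies $|\theta_t-\theta_s|_*\le|\theta_t-\theta_s|$ for all $s,t$, then $\sum_t|\beta_t|_*^2\le2\mathcal E$ and $\sum_a\nu_a|z_a|_*^2\le18\mathcal E$.*

*Proof.* The matrix $R$ is the correlation matrix of a Gauss–Markov chain with neighbor correlations $c_t=\sqrt{\chi_{t-1}/\chi_t}$. Therefore
$$
f^\top R^{-1}f=\frac{f_1^2+f_{T-1}^2}2+\frac14\sum_{t=2}^{T-1}\Big\{\frac{1-c_t}{1+c_t}(f_{t-1}+f_t)^2+\frac{1+c_t}{1-c_t}(f_{t-1}-f_t)^2\Big\}.
$$
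The same formula with $c_t^2$ holds for $Q$. It gives $Q^{-1}\mathbf 1=\omega$ and, term by term, $Q^{-1}\preceq2R^{-1}$.

For $x>0$, the inequality $2f_af_b\le f_a^2x_b/x_a+f_b^2x_a/x_b$ gives $Q\preceq\mathrm{diag}(1/\nu)$. Hence $\mathrm{diag}(\nu)\preceq Q^{-1}\preceq2R^{-1}$, also for $x\ge0$ by continuity. This proves the displayed bounds.

Since $\beta_t=\sum_sS_{st}(\theta_t-\theta_s)$, Jensen's inequality and (2) give the bound for $\beta$. By (1), $u_a=\sum_{s\le a<t}p_sq_t(\theta_t-\theta_s)$. Also $|\theta_t-\theta_s|\le|\beta_s|+|\beta_t|+\sum_{s\le b<t}\gamma_b|u_b|$. Thus
$$
|u_a|_*\le\psi_a\sum_{s\le a}p_s|\beta_s|+\phi_a\sum_{t>a}q_t|\beta_t|+\sum_bG_{ab}\gamma_b|u_b| .
$$
If $y_0=0$, summation by parts gives $\mathcal D(\psi y)=\sum_t\psi_{t-1}\psi_t(y_t-y_{t-1})^2$. As $\psi_{t-1}p_t\le1$, the first sequence on the right has $\mathcal D\le\|\beta\|^2$. So does the second, by symmetry. The third has $\mathcal D\le\sum_b\gamma_b|u_b|^2$, because $\Gamma G\Gamma\preceq\Gamma$. Their sum has $\mathcal D\le9\mathcal E$, which proves the last bound. ∎

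The next lemma is the only place where the shape of the trend is used.

**Lemma 2.** *Let $\theta$ be progressive and let $\tilde d$ solve $(Q\tilde d)_a=|z_a|^2$. Then $\tilde d\ge0$, $\ \mathcal E\le\sum_a\tilde d_a=\sum_a\omega_a|z_a|^2$, and*
$$
\sum_t\big\{|\beta_t|^2+(S^2)_{tt}-S_{tt}\big\}_+\le2\big\{\Xi\,(d-\tilde d)^\top Q(d-\tilde d)\big\}^{1/2}.
$$

*Proof.* Put
$$
A_t=\sum_{a<t}\phi_a\delta_a=\sum_{s<t}p_s(\theta_t-\theta_s),\qquad B_t=\sum_{a\ge t}\psi_a\delta_a=\sum_{s>t}q_s(\theta_s-\theta_t).
$$
Progressiveness gives $\xi_t:=\langle A_t,B_t\rangle\ge0$. It also gives $\langle\delta_a,u_a\rangle\ge0$, since $u_a=\psi_aA_a+G_{aa}\delta_a+\phi_aB_{a+1}$.

Let $F_t^-(x)=\sum_{a<t}\chi_ax_a$ and $F_t^+(x)=\sum_{a\ge t}x_a/\chi_a$. For edges $a\in\{t-1,t\}$, we have $u_a=\psi_aA_t+\phi_aB_t$. The equation for $\tilde d$ therefore reads
$$
F_t^-(\tilde d)/\chi_a+\chi_aF_t^+(\tilde d)=|A_t|^2/\chi_a+\chi_a|B_t|^2+2\xi_t .
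$$
Solving these two equations gives
$$
F_t^-(\tilde d)=|A_t|^2+\frac{2\chi_{t-1}\chi_t}{\chi_{t-1}+\chi_t}\xi_t,\qquad F_t^+(\tilde d)=|B_t|^2+\frac{2}{\chi_{t-1}+\chi_t}\xi_t.\tag{3}
$$
At $t=1,T$, these hold with the last terms omitted, and $\xi_1=\xi_T=0$. The first fraction equals both $\chi_{t-1}(1+e_t)$ and $\chi_t(1-e_t)$. Also
$$
(|A_{a+1}|^2-|A_a|^2)/\chi_a+\xi_{a+1}-\xi_a=\langle\delta_a,u_a\rangle .
$$
Taking differences in (3) now gives the identity
$$
\tilde d_a=\langle\delta_a,u_a\rangle+e_a\xi_a+e_{a+1}\xi_{a+1}.
$$
The first two assertions follow, since $\mathcal E=\langle\delta,u\rangle$ and $Q\omega=\mathbf 1$.

Next, $S-S^2=D^\top G\Gamma GD$, so $(S-S^2)_{tt}=q_t^2F_t^-(d)+p_t^2F_t^+(d)$. From $\beta_t=q_tA_t-p_tB_t$ and (3), we get $|\beta_t|^2\le q_t^2F_t^-(\tilde d)+p_t^2F_t^+(\tilde d)$. With $\chi_T^{-1}=0$,
$$
x^\top Qx=\sum_{t=2}^T(\chi_{t-1}^{-2}-\chi_t^{-2})F_t^-(x)^2,\qquad q_t^4\le(\phi_{t-1}\phi_t)^{-2}=e_t(\chi_{t-1}^{-2}-\chi_t^{-2}).
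$$
By Cauchy–Schwarz, $\sum_tq_t^2|F_t^-(x)|\le(\Xi\,x^\top Qx)^{1/2}$. The symmetric bound holds for $F^+$. Take $x=\tilde d-d$. ∎

We also need to cut the series. A superscript $I$ denotes a quantity computed in the model on the interval $I$ alone, and $G^{0,I}$ is $G^I$ at $\gamma=0$. If removing a set $J$ of edges leaves intervals $I$, block inversion gives
$$
G=\bigoplus_IG^I+G_{\cdot J}(G_{JJ})^{-1}G_{J\cdot},\qquad(G_{JJ})^{-1}=\Sigma+\Gamma_J .\tag{4}
$$
The direct sum is padded with zeros. The Schur complement $\Sigma$ does not depend on $\gamma_J$, and its eigenvalues lie in $[T^{-2},4]$. In particular, $d_a^I\le d_a$, and cutting a single edge $a$ lowers $\mathcal E$ by $|z_a|^2$.

For $I=\{j+1,\dots,j'\}$ and $v=Gf$, with $v_0=v_T=0$, the equations indexed by the edges inside $I$ give
$$
v_a=(G^If)_a+G^I_{a,j+1}v_j+G^I_{a,j'-1}v_{j'},\qquad j<a<j'.\tag{5}
$$

**Lemma 3.** *Let $\mu(I)=\sum_a\gamma_aG^{0,I}_{aa}$. There is a partition into at most $1+2\bar d$ intervals with $\mu(I)\le1$. Moreover, $\mathcal R\le1+2\bar d+2\mathcal E$ and $\Xi\le C(1+\bar d)\log T$.*

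*Proof.* The function $\mu$ is increasing in $I$. Choose maximal intervals from left to right. Each one except the last, extended by one time point, gives an interval $I^+$ with $\mu(I^+)>1$. If $\mu_i$ are the eigenvalues of $\Gamma G^{0,I^+}$, then $\bar d^{I^+}=\sum_i\mu_i/(1+\mu_i)>1/2$. The extended intervals have disjoint sets of edges, so there are at most $2\bar d$ of them.

On each block, $\mu(I)\le1$ implies $G^I\succeq G^{0,I}/2$. The sum of squared deviations of $\theta$ from its block mean is $\langle\delta,G^{0,I}\delta\rangle\le2\mathcal E^I$. With (4), this bounds $\mathcal R$.

At the $i$th edge of a block, $G_{aa}\ge i(|I|-i)/(2|I|)$. Also $e_t\le1$, and $e_t\le1/(\phi_t\psi_{t-1})\le1/G_{tt}$ for $t<T$. Each block therefore contributes at most $C\log T$ to $\Xi$. ∎

## Appendix 2: Proof of the theorems

Until the proof of Theorem 3, assume $(\Lambda^3/L)^{1/4}\le\rho\le c$. Put $\eta=\sqrt{\Lambda/L}$, so that $\eta\Lambda\le\rho^2$. Let $\hat u,\hat z$ be defined as $u,z$ with $X$ in place of $\theta$, and put
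$$
\zeta=\hat z-z,\qquad\kappa_a=1-|\hat z_a|^2,\qquad U=\sum_ad_a\kappa_a .
$$
Then $\partial\ell/\partial\gamma_a=G_{aa}\kappa_a$.

We first control the noise uniformly in $\gamma$. Let $\mathcal W$ consist of the vectors in $\mathbb R^T$ that, for some $a$, are monotone on each of $\{1,\dots,a\}$ and $\{a+1,\dots,T\}$. By (1), it contains the rows of $S^I$ and $G^ID$, padded with zeros, for all $I$ and $\gamma$.

**Lemma 4.** *With probability at least $1-N^{-10}$, for all $w\in\mathcal W$ and all $s,t$,*
$$
\big|\,|w^\top\varepsilon|^2-\|w\|_2^2\big|\le C_0\eta\|w\|_2^2,\qquad|\langle w^\top\varepsilon,\theta_t-\theta_s\rangle|\le C_0\eta\|w\|_2|\theta_t-\theta_s| ,
$$
*where $C_0$ is an absolute constant.*

*Proof.* The monotone cone in $\mathbb R^m$ has statistical dimension $\sum_{i\le m}1/i$ (Amelunxen et al., 2014). Hence $\mathcal W$ is a union of at most $4T$ cones whose unit vectors have Gaussian width at most $w_a=(2+\log a+\log T)^{1/2}$.

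Gordon's (1988) inequality states that, with probability at least $1-2e^{-x^2/2}$, all unit vectors of such a cone satisfy
$$
\sqrt L-1-w_a-x\le\|w^\top\varepsilon\|_2\le\sqrt L+w_a+x .
$$
For a fixed Euclidean unit vector $v\in\mathbb R^L$, Gaussian concentration bounds their supremum of $w^\top\varepsilon v$ by $w_a+x$, with probability at least $1-e^{-x^2/2}$. Take $x=C\sqrt\Lambda$ and a union bound. ∎

On this event, the seminorm
$$
|v|_*=(C_0\eta)^{-1}\sup\{|\langle w^\top\varepsilon,v\rangle|:w\in\mathcal W,\ \|w\|_2=1\}
$$
satisfies the hypothesis of Lemma 1. Expanding $|z_a+\zeta_a|^2$ gives, in the full model and on every interval,
$$
\big|h_a-|z_a|^2-\kappa_a\big|\le C\eta(1+|z_a|_*).\tag{6}
$$
Expanding $SX-\theta=S\varepsilon-\beta$ and using Lemma 1 gives
$$
\sum_t\Big|\,|(SX-\theta)_t|^2-|\beta_t|^2-(S^2)_{tt}\Big|\le C\eta H.\tag{7}
$$

Next, we show that posterior draws nearly satisfy the optimality conditions of $\ell$. The likelihood of a single variance used below is familiar from sparse Bayesian learning (Tipping and Faul, 2003). Write $\mathbb P$ and $\mathbb E$ for the joint law of the data under $P_\theta$ and a posterior draw.

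**Lemma 5.** *With $\mathbb P$-probability at least $1-CN^{-10}$, the event of Lemma 4 holds and*
$$
|\hat z_a|^2\le1+C\eta\ \text{ for all }a,\qquad|\hat z^I_a|^2\le C\Lambda\ \text{ for all }I,a.\tag{8}
$$
*Moreover, $\mathbb E|U|\le C\eta\,\mathbb EH$.*

*Proof.* Fix data in the event of Lemma 4, so that $\|DX\|\le N^C$. By (4), the likelihood as a function of $\gamma_J$ is proportional to
$$
\det(\Sigma+\Gamma_J)^{-L/2}e^{-Lg_J/2},\qquad g_J=\langle y,(\Sigma+\Gamma_J)^{-1}y\rangle.\tag{9}
$$
Here $y=(G_{JJ})^{-1}\hat u_J$ does not depend on $\gamma_J$. Evaluating it at $\gamma_J=0$ gives $\max(2,\|y\|)\le x_1:=N^C$.

**Step 1: Range of $\tau$.** Given the other scales, $x=\sqrt{\gamma_a}$ has a decreasing prior density. Expression (9) is at least $(4x_1)^{-L}$ on $[x_1,2x_1]$, and at most $x^{-L}$ everywhere. For $M\ge4$, the posterior probability of $x>Mx_1$ is thus at most $4^LM^{1-L}\le16/M$.

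Given $\gamma$, the density of $\tau$ is proportional to $(1+\tau^2)^{-1}\prod_a\tau/(\tau^2+\gamma_a)$. The product decreases beyond $x_2=1\vee\max_a\sqrt{\gamma_a}$. Hence $\tau>Mx_2$ has probability at most $C/M$.

For the lower bound, note that $|\partial\ell/\partial\gamma_a|\le N^C$. There is therefore $x_0=N^{-C}$ such that setting all $\gamma_a\le x_0^2$ to zero changes the likelihood by at most a factor two.

Let $\tau\le\tau'\le\tau_0:=x_0/(2T)$. The prior density of $\sqrt{\gamma_a}$ above $x_0$ is larger under $\tau'$, and its mass below $x_0$ is at least $1-1/(2T)$. So the law of the truncated vector under $\tau$ is at most twice that under $\tau'$. The marginal likelihood of $\tau$ is then at most eight times that of $\tau'$. Thus $\tau<\tau_0/M$ has posterior probability at most $C/M$.

Taking $M=N^{11}$, we may assume $N^{-C}\le\tau\le N^C$. The conditional prior density of each $\gamma_a$ is then at least $N^{-C}$ on $(0,2x_1^2]$.

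**Step 2: One edge.** For $J=\{a\}$, (9) is proportional to $\exp\{-L(x-1-\log x)/2\}$, where $x=|\hat z_a|^2=|y|^2/(\Sigma+\gamma_a)$. If $|y|^2\le\Sigma$, then $x\le1$.

Otherwise, $x\in[(1+\eta)^{-1},1]$ on an interval of values of $\gamma_a$ of length at least $\eta T^{-2}$. This interval has prior mass at least $N^{-C}$, and the exponential is at least $N^{-1/2}$ there. For $x>1+A\eta$ with $A\eta\le1$, the exponential is at most $N^{-A^2/8}$. A large constant $A$ and a union bound give the first part of (8).

**Step 3: Three edges.** Let $J$ consist of $a$ and the edges bounding $I$. Applying (4) first to the bounding edges and then to $a$ shows that $|\hat z_a^I|^2\le g_J$. Expression (9) is at least $N^{-CL}$ on $[x_1^2,2x_1^2]^J$, and at most $T^{3L}N^{-AL/2}$ where $g_J>A\Lambda$. A large $A$ and a union bound complete (8).

**Step 4: The global scale.** This step holds for all data. Given $\lambda$, the density of $s=\log\tau^2$ is proportional to $e^{-L\ell/2}/\cosh(s/2)$. By diagonalization, there are $\mu_i>0$ and $y_i\ge0$ with
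$$
\ell=\mathrm{const}+\sum_i\Big\{\log(1+e^s\mu_i)+\frac{y_i}{1+e^s\mu_i}\Big\}.
$$
Put $\pi_i=e^s\mu_i/(1+e^s\mu_i)$. Then $\ell'=U=\bar d-\sum_iy_i\pi_i(1-\pi_i)$ and $\ell''\le2\bar d-U$. Integration by parts gives
$$
\tfrac L2{\rm E}_pU^2\le2{\rm E}_p\bar d+\tfrac32{\rm E}_p|U| .
$$
Hence $\mathbb EU^2\le C\,\mathbb EH/L$. Since $H\ge1$, the claim follows. ∎

### Proof of Theorem 1

We write $\mathrm{rem}$ for any nonnegative random variable with $\mathbb E\,\mathrm{rem}\le C\rho\,\mathbb EH$. By Lemma 5 and Cauchy–Schwarz, examples are $\rho H$, $|U|$ and $\{\Lambda H(\eta H+|U|)\}^{1/2}$.

The quantities $H$, $\|SX-\theta\|^2$ and the inner product in Step 4 are bounded by $C(N^2+\|\varepsilon\|^2)$. The complement of the event of Lemma 5 thus contributes at most $C\eta$ to their expectations. We may therefore work on that event, where $|z_a|\le C$ and $\kappa_a\ge-C\eta$.

Put $\nu_a=d_a/h_a\ge d_a$. Lemma 1 applies to $\nu$ and to $\omega$, and $\Xi\le C\Lambda H$ by Lemma 3.

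**Step 1: The conditional error.** Combining (2), (6) and (7), with $\sum_ad_a|z_a|_*\le(18\bar d\mathcal E)^{1/2}$, gives
$$
\big|\,\|SX-\theta\|^2-1-\mathcal E\big|\le|U|+C\eta H=\mathrm{rem}.\tag{10}
$$

**Step 2: Upper bounds for the conditional variance.** By (6),
$$
h_a\le|z_a|^2+C\eta(1+|z_a|_*)+\{h_a(\kappa_a)_+\}^{1/2},
$$
where we used that $(\kappa_a)_+$ may be replaced by $\min\{h_a,(\kappa_a)_+\}$. Multiply by $\nu_a$ and sum. The middle term contributes at most $C\eta\Lambda H$. The last contributes at most $\{\Xi\sum_ad_a(\kappa_a)_+\}^{1/2}$, and $\sum_ad_a(\kappa_a)_+\le|U|+C\eta\bar d$. Hence
$$
\bar d\le\sum_a\nu_a|z_a|^2+\mathrm{rem}.
$$
By Lemma 1, this sum is at most $2\mathcal E$.

For a second bound, let $P_*$ attain $\mathcal R$ and let $J$ be its cut edges. Define $u^0=u^I$ inside each block and $u^0=0$ on $J$. Then $\mathcal D(u^0)=\sum_I\mathcal E^I\le\|\theta-P_*\theta\|^2$.

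Applying (5) to column $j$ of $G$ gives $G^I_{a,j+1}\le G_{aj}/G_{jj}$, and similarly at $j'$. Applying it to $u$ then gives
$$
|u_a-u_a^0|^2/G_{aa}\le C\sum_{j\in J}R_{aj}^2 .
$$
Lemma 1 with $v=G_{\cdot j}/\sqrt{G_{jj}}$ shows that $\sum_a\nu_aR_{aj}^2\le2$. Thus $\sum_a\nu_a|z_a|^2\le4\mathcal D(u^0)+C|J|$, and
$$
\bar d\le\min(2\mathcal E,C\mathcal R)+\mathrm{rem}.\tag{11}
$$

**Step 3: A lower bound for the conditional variance.** We prove
$$
\mathcal E\le\bar d+C\rho H+CK\Lambda^2.\tag{12}
$$
Take a partition attaining $K$, and let $J_1$ be its abrupt cut edges.

For $j\in J_1$, (8) with $I=\{j,j+1\}$ gives $|(DX)_j|^2\le C\Lambda(2+\gamma_j)$. Since $|(D\varepsilon)_j|\le4$, we get $1/\gamma_j\le C\rho^2$. Also $(2+\gamma_j)^{-1}\le G_{jj}\le\gamma_j^{-1}$. It follows that $h_j\ge d_j\ge1-C\rho^2$, $|\zeta_j|\le C\rho$ and $|z_j|^2\le1+C\rho$. In particular, $|J_1|\le2\bar d$.

By (4), cutting $J_1$ lowers $\mathcal E$ by at most
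$$
\sum_{j\in J_1}(4+\gamma_j)G_{jj}|z_j|^2\le(1+C\rho)\sum_{j\in J_1}d_j .
$$
Make the other $K$ cuts one at a time. By (8) and Lemma 4, each lowers $\mathcal E$ by at most $C\Lambda$.

The trend is progressive on each resulting interval $I=\{j+1,\dots,j'\}$. Lemmas 1–3, (6) and $\sum_a\omega_a^Ih_a^I=\bar d^I$ give
$$
\mathcal E^I\le\bar d^I+C\eta\Lambda H^I+\sum_a\omega_a^I\big(|\hat z_a^I|^2-1\big).\tag{13}
$$
To bound the last sum, put $x_a=R^I_{a,j+1}\sqrt{G_{jj}}$ and $x_a'=R^I_{a,j'-1}\sqrt{G_{j'j'}}$. The first and last diagonal entries of $G^I$ are at most one. So (5), applied to $\hat u$ and to column $a$ of $G$, gives
$$
|\hat u_a^I|\le|\hat u_a|+2(x_a+x_a')\sqrt{G_{aa}^I},\qquad G_{aa}\le G_{aa}^I+(x_a+x_a')G_{aa}.
$$
Together with (8), these imply
$$
|\hat z_a^I|^2-1\le C\eta+\varphi(x_a)+\varphi(x_a'),
$$
where $\varphi(x)=Cx$ for $x\le1/4$ and $\varphi(x)=C\Lambda$ otherwise.

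The squared neighbor correlations are $(1-e_t^I)/(1+e_t^I)\le\exp(-2e_t^I)$. Hence $R^I_{a,j+1}\le\exp(1-\sum_{j<b\le a}\omega_b^I)$, and
$$
\sum_a\omega_a^I\varphi(x_a)\le\int_0^\infty\varphi\big(\sqrt{G_{jj}}\,e^{1-s}\big)\,ds .
$$
This is zero if $j=0$, at most $C\rho$ if $j\in J_1$, and at most $C\Lambda^2$ otherwise. The right end is treated in the same way.

Now sum (13) over the at most $1+2\bar d+K$ intervals. Since $\sum_I\bar d^I+\sum_{j\in J_1}d_j\le\bar d$, this proves (12).

**Step 4: Concentration of the conditional mean.** The Jacobian of $X\mapsto\hat\theta$ is the posterior covariance matrix. Both have polynomial growth, so Stein's (1981) identity gives ${\rm E}_\theta\langle\varepsilon,\hat\theta-P_*\theta\rangle={\rm E}_\theta\sum_tV_t$. By the variance decomposition,
$$
\mathbb E\|SX-\hat\theta\|^2=\mathbb E\big\{\langle\varepsilon,SX-P_*\theta\rangle-\mathrm{tr}\,S\big\}.
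$$
Diagonalization shows that $S_\gamma=\int_1^\infty S_{s\gamma}^2\,s^{-2}ds$. Lemma 4, applied to the rows of $S_{s\gamma}$, then yields $|\langle\varepsilon,S\varepsilon\rangle-\mathrm{tr}\,S|\le C\eta H$.

Let $P$ average over the common refinement of the oracle partition and the partition of Lemma 3. It has at most $4H$ blocks, each with $\mu(I)\le1$. Put $\beta^*=\theta-P_*\theta$. Since $I_T-P=\bigoplus_ID^\top G^{0,I}D$,
$$
\langle\varepsilon,S\theta-P_*\theta\rangle=\sum_I\sum_a\langle(G^{0,I}D\varepsilon)_a,\gamma_au_a\rangle+\langle P\varepsilon,\beta^*-\beta\rangle .
$$
The first term is at most $C\eta\{\sum_I\mu(I)\sum_ad_a|z_a|_*^2\}^{1/2}$. The second is at most $C\eta\{\mathrm{tr}\,P\sum_t|\beta_t^*-\beta_t|_*^2\}^{1/2}$. As $P_*$ is symmetric and stochastic, the argument of Lemma 1 gives $\sum_t|\beta_t^*|_*^2\le2\|\beta^*\|^2\le4H$. Both terms are therefore at most $C\eta H$, and
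$$
\mathbb E\|SX-\hat\theta\|^2\le C\eta\,\mathbb EH\le C\rho^2\,\mathbb EH.\tag{14}
$$

**Step 5: Conclusion.** Taking expectations in (11) and (12) gives $\mathbb EH\le C(\mathcal R+K\Lambda^2)+C\rho\,\mathbb EH$. For small $c$, we obtain $\mathbb EH\le C(\mathcal R+K\Lambda^2)$.

Given $\gamma$ and $X$, the variable $\|\vartheta-SX\|^2$ has mean $1+\bar d$ and variance $2\,\mathrm{tr}\,S^2/L$. Put $Z=\|\vartheta-\hat\theta\|^2$ and $Z_0=\|\hat\theta-\theta\|^2$. By (10), (14) and Cauchy–Schwarz,
$$
|Z-1-\bar d|+|Z_0-1-\mathcal E|=\mathrm{rem}.
$$
Hence (11), (12) and Lemma 3 give, with one common remainder,
$$
Z_0-CK\Lambda^2-\mathrm{rem}\le Z\le\min(2Z_0,C\mathcal R)+\mathrm{rem},\qquad\mathcal R\le6Z_0+\mathrm{rem}.
$$
Markov's inequality gives $\mathbb P(\mathrm{rem}>\Delta)\le C\sqrt\rho$. Outside a set of data of probability $C\sqrt\rho/\min(\alpha,1-\alpha)$, the posterior probability of $\mathrm{rem}>\Delta$ is below $\min(\alpha,1-\alpha)$. The quantile $r_\alpha^2$ of $Z$ then satisfies the same bounds with $\Delta$ in place of $\mathrm{rem}$. ∎

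### Proof of Theorem 2

We keep the notation above. By Lemmas 1 and 2, $\tilde d\ge0$ and $\sum_a\tilde d_a\le2\mathcal E$. Since $(Q\tilde d)_a=|z_a|^2\le C$, Lemma 1 also gives $\sum_a\tilde d_a|z_a|_*^2\le C\mathcal E$. By (6) and $\kappa_a\ge-C\eta$,
$$
(d-\tilde d)^\top Q(d-\tilde d)=\sum_a(d_a-\tilde d_a)(h_a-|z_a|^2)\le|U|+C\eta H .
$$
Lemma 2 and (7) now give
$$
\sum_t\big\{|(SX-\theta)_t|^2-S_{tt}\big\}_+=\mathrm{rem}.
$$
Finally, $|\hat\theta_t-\theta_t|^2\le{\rm E}_p|(SX-\theta)_t|^2$, $V_t\ge{\rm E}_pS_{tt}$ and $\mathbb EH\le C\mathcal R$. ∎

### Proof of Theorem 3

Choose $s\to0$ with $s^2\log T\to\infty$ and $Ls^4=o(\log T)$, which the assumption on $L$ permits. Put $m=\lceil T^{1/1000}\rceil$ and $f_t=s\,t^{-1/2}1\{t\le\sqrt m\}$. Then $\|\theta\|\to\infty$, so it suffices to show that $\|\hat\theta\|+r_\alpha=O_P(1)$.

Let $\gamma^\circ$ be $\gamma$ with its entries $a<m$ set to zero. Define
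$$
\mathcal L(\gamma)=e^{-L\{\ell(\gamma)-\ell(0)\}/2},\quad F(\gamma)=\langle X,SX\rangle,\quad x=T\sum_{a\ge m}\gamma_a,\quad j=\#\{a<m:\gamma_a>m^{-3}\}.
$$
Here $\mathcal L(\gamma)=dP^\gamma/dP^0$, where $P^\gamma$ is the marginal law of $DX$ given $\gamma$.

**Step 1: The first $m-1$ edges.** Since $p$ increases and $f$ decreases, (1) gives
$$
|u_a|\le\psi_a\sum_{t\le a}p_tf_t\le\frac{G_{aa}}a\sum_{t\le a}f_t .
$$
As $G_{aa}\le a$, we get $|z_a|\le2s$ for every $\gamma$.

Apply the two inequalities in the proof of Lemma 4 to the cones with $a<m$, with deviation $\sqrt{3\log m}$. Put $w_0=1.06\sqrt{\log T}$. With probability tending to one, for all $\gamma$ and $a<m$,
$$
\sqrt L|\zeta_a|\le\sqrt L+w_0,\qquad\sqrt L|\langle\zeta_a,v\rangle|\le w_0 .
$$
Since $z_a$ is a multiple of $v$, it follows that $\sqrt L|\hat z_a|\le\sqrt L+w_0+2sw_0+2\sqrt Ls^2$. Thus $L(|\hat z_a|-1)_+^2\le1.2\log T$ for large $T$.

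For $r\ge1$, we have $r^2-1-\log r^2\le2(r-1)^2$. By (9), raising one $\gamma_a$ from zero therefore multiplies $\mathcal L$ by at most $T^{1.2}$. It increases $F$ by at most $C\log T$. The derivatives of $\log\mathcal L$ and $F$ in $\gamma_a$ are $O(Lm\log T)$, so the entries below $m^{-3}$ change them by $o(1)$ in total. Hence
$$
\mathcal L(\gamma)\le2T^{1.2j}\mathcal L(\gamma^\circ),\qquad F(\gamma)\le F(\gamma^\circ)+1+Cj\log T,\tag{15}
$$
and $\mathcal L(\gamma)\ge\mathcal L(\gamma^\circ)/2$ if $j=0$.

The functions $\mathcal L(\gamma^\circ)$ and $F(\gamma^\circ)$ depend on the data only through $(\sum_{t\le m}X_t,X_{m+1},\dots,X_T)$. The law of this statistic is within $O(\sqrt Lm^{-1/4})=o(1)$ in total variation of its law at $\theta=0$. In Steps 2 and 3 we may thus take $\theta=0$.

**Step 2: A bound for $F(\gamma^\circ)$.** We have ${\rm E}|\sum_{t\in I}X_t|^8\le C|I|^4$. Kolmogorov's continuity criterion gives $|\sum_{t\in I}X_t|\le B(T|I|)^{1/4}$ for all intervals $I$, with $B=O_P(1)$.

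For $g=S_{\gamma^\circ}X$, we have $F=\langle X,g\rangle=\|g\|^2+\sum_{a\ge m}|(Dg)_a|^2/\gamma_a$, and $(Dg)_a=0$ for $a<m$. Thus $\|g\|\le\sqrt F$ and $\sum_a|(Dg)_a|\le\sqrt{Fx/T}$.

Split $X$ into its averages over $k$ nearly equal blocks and a residual. Summation by parts for the residual gives
$$
\sqrt F\le CB\big(k^{3/4}+\sqrt x\,k^{-1/4}\big),
$$
where the second term is absent if $k=T$. Taking $k=T\wedge\lceil\sqrt{1+x}\rceil$ yields
$$
\sqrt{F(\gamma^\circ)}\le CB(1+x)^{3/8}.\tag{16}
$$

**Step 3: Integrated likelihoods.** Put $\tau_*=T^{-3/2}L^{-1/4}$. Under the prior, $T^{-2}\sum_a\lambda_a^2$ converges to a positive stable law of index $1/2$. Its moments of each order below $1/2$ are bounded.

The set $\mathcal A=\{\tau\le\tau_*,\ \sum_a\lambda_a^2\le T^2\}$ thus has prior mass at least $c\tau_*$. On it, $j=0$ and $\mathrm{KL}(P^0\|P^{\gamma^\circ})\le Lx^2/4\le1/4$. The prior average $\bar{\mathcal L}$ of $\mathcal L(\gamma^\circ)$ over $\mathcal A$ has mean one, and ${\rm E}(-\log\bar{\mathcal L})\le1/4$ by Jensen's inequality. Writing $\Pi$ for the prior, we obtain
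$$
\Big\{\int_{\mathcal A}\mathcal L(\gamma^\circ)\,d\Pi\Big\}^{-1}=O_P(1/\tau_*).\tag{17}
$$

We next bound $\mathcal J(\tau)=\int(1+x)^{3/8}\mathcal L(\gamma^\circ)\,d\Pi(\lambda)$. Take $k$ disjoint blocks of length $4b$, where $b=\lfloor T/(8k)\rfloor$, in the second half of the series. Let $W_i$ be the difference between the sums of $X$ over the two halves of block $i$, divided by $\sqrt{4b}$.

Under $P^{\gamma^\circ}$, these are independent $N(0,(1+v_i)I_L)$ vectors. Here $v_i\ge(b/4)\max\gamma_a$, with the maximum over the $2b+1$ central edges of the block. For $A\ge1$, let
$$
\mathcal T=\{|W_i|^2\le1+A/\sqrt L\text{ for all }i\}.
$$
Chebyshev's inequality gives $P^0(\mathcal T^c)\le2k/A^2$.

The $i$th condition has $P^{\gamma^\circ}$-probability at most $C\{A/(v_i\sqrt L)\}^{1/2}$. To see this, assume $v_i\sqrt L\ge2A$. If $v_i\le1$, Chebyshev's inequality gives the bound $32/(Lv_i^2)$. If $v_i>1$, use the Chernoff bound $(re^{1-r})^{L/2}$ with $r=(1+A/\sqrt L)/(1+v_i)\le\min(3/4,2A/v_i)$.

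Given $\tau$, the $v_i$ are independent under the prior, and $v_i^{-1/2}$ has mean at most $C/(\tau b^{3/2})$. Put $y=\tau/\tau_*$. A change of measure and Hölder's inequality, with exponents $6/5$ and $6$, give
$$
{\rm E}\{1_{\mathcal T}\mathcal J(\tau)\}\le C(1+y)^{3/4}\min\{1,C\sqrt A\,k^{3/2}/y\}^{k/6}.
$$
First take $k=12$ and $A$ an arbitrarily large constant. Then take $k=A=k_T:=\lceil T^{1/50}\rceil$, for which $C\sqrt A\,k^{3/2}\le\sqrt y$ when $\tau>T^{-1.4}$ and $T$ is large. These choices give, respectively,
$$
\int_0^\infty\mathcal J(\tau)\,d\tau=O_P(\tau_*),\qquad\int_{T^{-1.4}}^\infty\mathcal J(\tau)\,d\tau=O_P\big(\tau_*T^{-k_T/200}\big).\tag{18}
$$

**Step 4: Conclusion.** Under the prior, $j$ is independent of $\gamma^\circ$ given $\tau$. For $\tau\le T^{-1.4}$, the conditional mean of $T^{1.25j}$ is at most $\exp(\tau m^{5/2}T^{1.25})\le2$. For all $\tau$, it is at most $T^{1.25m}$, and $m=o(k_T)$. Hence (15), (17) and (18) give
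$$
{\rm E}_p\big\{T^{j/20}(1+x)^{3/8}\big\}=O_P(1).
$$
By (15), (16) and $S^2\preceq S$, we get $\|\hat\theta\|\le{\rm E}_p\sqrt{F(\gamma)}=O_P(1)$. Moreover,
$$
{\rm E}(\|\vartheta\|^2\mid\gamma,X)\le F(\gamma)+\mathrm{tr}\,S\le F(\gamma)+2+j+x,
$$
which is bounded in probability under the joint law. Therefore $r_\alpha=O_P(1)$. ∎
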